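# A PCP Theorem for Direct Products and the Hardness of Approximate Navigation in Expansion Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The properties common to a set of entities are captured by the direct product of their descriptions. Another entity has all these properties when the product maps homomorphically to its own description. This test is $\mathsf{NEXP}$-complete, and approximation has been proposed as a way to make it usable for navigating taxonomic expansions of entity sets. We show that approximation, measured by the fraction of atoms that can be satisfied, does not lower the complexity.

For every $\varepsilon>0$ there is a fixed structure $T_\varepsilon$ over a fixed binary schema, both of size polynomial in $1/\varepsilon$, for which the following is $\mathsf{NEXP}$-hard: decide whether the direct product of a given list of structures maps to $T_\varepsilon$, or every map preserves at most an $\varepsilon$ fraction of its atoms. A polynomial dependence on $1/\varepsilon$ is necessary. For some constant gap, two binary predicates suffice.

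It follows that the three tasks for navigating expansion graphs keep their exact complexity when each candidate is promised to satisfy either all, or at most an $\varepsilon$ fraction, of the relevant core characterization. This holds for unary units, which also settles an open case of the exact precedence task. When neither the number of input entities nor the schema is bounded, no polynomial-time algorithm approximates that fraction within a factor $N^\delta$, where $N$ is the input size and $\delta>0$ is a constant. This last statement needs no complexity assumption.

*Keywords:* Nexus of similarity, Product homomorphism problem, Probabilistically checkable proofs, Hardness of approximation.

## 1. Introduction

### 1.1. Context

Several fields need the most specific description that fits a given set of examples. It appears as the least general generalization in Inductive Logic Programming [Plo70], as the least common subsumer in Description Logics [BKM99], and as the most specific fitting query in Database Theory [CDFL23]. In each case it is obtained from a direct product of the examples.

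Deciding whether a new object fits this description is the *product homomorphism problem*: given structures $A_1,\dots,A_m$ and $T$, is there a homomorphism from $A_1\otimes\dots\otimes A_m$ to $T$? It is $\mathsf{NEXP}$-complete by the work of Willard [Wil10], and ten Cate and Dalmau [CD15] showed that one binary relation suffices.

Amendola, Manna and Ricioppo [AMR24] built a framework for entity set expansion on this construction. Each entity of a knowledge base has a *summary*. A set of entities, called a *unit*, has a *core characterization*, which is the smallest formula expressing everything that their summaries share. An *expansion graph* orders all other entities by what they have in common with the unit.

Amendola, Cofone, Manna and Ricioppo [ACMR25] then introduced three tasks for exploring this graph locally. The tasks ask whether two entities lie in the same node (SIM), whether the first strictly precedes the second (PREC), and whether they are incomparable (INC). For units of unbounded size they are complete for $\mathsf{NEXP}$, $\mathsf{DEXP}$ and $\mathsf{coNEXP}$, respectively.

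### 1.2. Working Example

Let $\mathbf U_0=\{\langle\mathsf{Lisbon}\rangle,\langle\mathsf{Porto}\rangle\}$. Suppose that each summary describes a city in Portugal, lying on a river that flows into the Atlantic, and that the two rivers differ. The core characterization is

$$
\begin{aligned}
x\leftarrow{}&\mathsf{isa}(x,\mathsf{city}),\ \mathsf{in}(x,\mathsf{Portugal}),\ \mathsf{on}(x,y),\ \mathsf{flowsInto}(y,\mathsf{Atlantic}),\\
&\top(x),\ \top(y),\ \top(\mathsf{city}),\ \top(\mathsf{Portugal}),\ \top(\mathsf{Atlantic}),
\end{aligned}
$$

where $\top(t)$ says that $t$ occurs in the summary.

Suppose that $\mathsf{Nantes}$ is described in the same way, with France in place of Portugal, and that $\mathsf{Evora}$ is described only as a city in Portugal. Neither satisfies the formula, and the expansion graph reports that they are incomparable. Still, $\mathsf{Nantes}$ can satisfy seven of the nine atoms and $\mathsf{Evora}$ six. We say that their *scores* are $7/9$ and $6/9$.

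### 1.3. Motivation

A practical system may tolerate mistakes on such near misses. It should at least distinguish an entity that has every common property from one that has almost none. Accordingly, [ACMR25] singles out approximation algorithms for the intractable case, and quantitative measures of similarity, as directions for further work.

The known lower bounds leave room for such algorithms. On a negative instance they guarantee only that one atom, out of exponentially many, is violated. Nor does $\mathsf{MIP}=\mathsf{NEXP}$ [BFL91] answer the question. That theorem concerns systems of constraints described by arbitrary circuits. A direct product over a fixed schema is much more regular: once the predicate is chosen, a random atom has independent coordinates. The question is whether this regularity makes approximation easier.

### 1.4. Contribution

We show that it does not.

- **A PCP theorem for direct products** (Theorem 6.5). For every $\varepsilon$ there is a fixed target $T_\varepsilon$, with $\mathrm{poly}(1/\varepsilon)$ elements and binary predicates, for which it is $\mathsf{NEXP}$-hard to tell whether all the atoms of a product can be preserved or at most an $\varepsilon$ fraction. The reduction remains polynomial for inverse-polynomial $\varepsilon$. The size of $T_\varepsilon$ is optimal up to the exponent (Proposition 5.1).
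- **Two predicates** (Theorem 6.6). For some constant $\gamma_2>0$, telling the value $1$ from values at most $1-\gamma_2$ is $\mathsf{NEXP}$-hard for a fixed target with two binary predicates.
- **Approximate navigation** (Theorem 7.2). For every fixed $\varepsilon$, each completeness result of [ACMR25] for the decision tasks survives the promise that the relevant scores are $1$ or at most $\varepsilon$. This holds for unary units, and with a schema and candidate summaries that depend only on $\varepsilon$. For PREC, the unary case was left open there even without the promise.
- **Unconditional limits** (Corollary 7.3). For units of unbounded size, no polynomial-time algorithm can return an explanation whose instances all have score above a fixed $\varepsilon$. If the schema is unbounded too, none approximates the score within $N^\delta$, for some constant $\delta>0$.

## 2. Preliminaries

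We write $[n]=\{1,\dots,n\}$. The parameter $\varepsilon$ is always the reciprocal of an integer greater than one. Random choices are uniform. Two functions on a finite set are *$\eta$-close* if they differ on at most an $\eta$ fraction of it.

### 2.1. Basics on Relational Structures

A *dataset* $A$ is a finite set of atoms over constants, and $\mathbb D_A$ is its set of constants. It is *binary* if all its predicates are. A *homomorphism* between datasets is a map that preserves all atoms; it need not fix any constant. For nonempty $P$, let

$$
\mathit{val}(P,T)=\max_{h:\mathbb D_P\to\mathbb D_T}\frac{|\{\alpha\in P: h(\alpha)\in T\}|}{|P|}.
$$

The *direct product* $A_1\otimes\dots\otimes A_m$ has $m$-tuples as constants. It contains an atom exactly when, for each $i$, the $i$-th projection of that atom lies in the *factor* $A_i$.

A binary dataset is *bipartite* if no constant occurs both as a first and as a second argument. A *game* is a nonempty bipartite dataset with at most one atom on each pair of constants.

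Let $P$ and $P'$ be binary datasets over sets of predicates $\sigma$ and $\sigma'$. Their *pairing* is the following dataset over $\sigma\times\sigma'$:

$$
P\boxtimes P'=\{(p,p')\big((u,u'),(v,v')\big): p(u,v)\in P,\ p'(u',v')\in P'\}.
$$

We write $P^{\boxtimes t}$ for the pairing of $t$ copies of $P$. For $A$ over $\sigma$, let $A^{(1)}=\{(p,p')(u,v):p(u,v)\in A,\ p'\in\sigma'\}$. For $A$ over $\sigma'$, define $A^{(2)}$ symmetrically.

**Lemma 2.1.** *The following hold.*

1. *If $P=\bigotimes_i A_i$ and $P'=\bigotimes_j B_j$, then $P\boxtimes P'$ is isomorphic to the direct product of all the $A_i^{(1)}$ and $B_j^{(2)}$.*
2. *If $P$ is bipartite and $P,P'$ are nonempty, then $\mathit{val}(P\boxtimes P',T^{(1)})=\mathit{val}(P,T)$.*

*Proof.* The first claim follows by regrouping coordinates. In the second, composing with the first projection gives the inequality $\ge$.

For the converse, fix an atom $p'(u',v')$ of $P'$. Send each first argument $u$ of $P$ to $(u,u')$, and each second argument $v$ to $(v,v')$. Since $P$ is bipartite, this identifies $P$ with the set of atoms of $P\boxtimes P'$ built from $p'(u',v')$. Any map to $T^{(1)}$ therefore preserves at most a $\mathit{val}(P,T)$ fraction of this set. These sets partition $P\boxtimes P'$. ∎

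### 2.2. Computational Complexity

Reductions are polynomial-time many-one reductions. The class $\mathsf{DP}$ consists of the differences $L_1\setminus L_2$ of two languages in $\mathsf{NP}$, and $\mathsf{DEXP}$ is defined likewise from $\mathsf{NEXP}$. The nondeterministic time hierarchy theorem gives $\mathsf{NP}\ne\mathsf{NEXP}$.

Degrees of polynomials are total degrees. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $d$ over a finite field $\mathbb F$ vanishes on at most a $d/|\mathbb F|$ fraction of the points. We also use the PCP theorem [AS98, ALM+98] and the following results.

**Fact 2.2** ([BFL91, Proposition 4.2]). *The problem ORACLE-3SAT is $\mathsf{NEXP}$-complete. Its input is a Boolean formula $B$ with $r+3s+3$ variables. It asks for a function $A:\{0,1\}^s\to\{0,1\}$ such that $B(w_0,w_1,w_2,w_3,A(w_1),A(w_2),A(w_3))$ holds for all $w_0\in\{0,1\}^r$ and $w_1,w_2,w_3\in\{0,1\}^s$.*

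**Fact 2.3** (Linearity test [BLR93]; see [Gol17, Chapter 2]). *Let $W$ be a finite abelian group and $\gamma<1/6$. If $I:W\to W$ satisfies $I(w)+I(w')=I(w+w')$ with probability at least $1-\gamma$, then $I$ is $2\gamma$-close to a group homomorphism.*

**Fact 2.4** (Low-degree test [ALM+98], as stated in [ABS+25, Theorem 3.5]). *There are constants $c_0\ge2$ and $\eta_0>0$ with the following property. Let $|\mathbb F|>c_0d^3$ and $\eta<\eta_0$, and let $f:\mathbb F^N\to\mathbb F$. Suppose that there are univariate polynomials $\lambda_{w,w'}$ of degree at most $d$ such that $\lambda_{w,w'}(t)=f(w+tw')$ with probability at least $1-\eta$, over $w,w'\in\mathbb F^N$ and $t\in\mathbb F\setminus\{0\}$. Then $f$ is $4\eta$-close to a polynomial of degree at most $d$.*

Let $\mathcal E$ be the set of the six $3\times3$ matrices obtained from the identity by changing one off-diagonal entry to $1$. They generate $\mathrm{SL}_3(\mathbb Z)$.

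**Fact 2.5** (Property (T) [Kaz67]; see [BHV08]). *There is a constant $\kappa>0$ such that, in every unitary representation of $\mathrm{SL}_3(\mathbb Z)$, each vector $\chi$ orthogonal to the invariant vectors satisfies $\max_{G\in\mathcal E}\|G\chi-\chi\|\ge\kappa\|\chi\|$.*

**Fact 2.6** (Assignment testers [BGH+06, DR06, Din07]). *For every $\delta>0$ there are $\beta>0$ and a polynomial-time algorithm that turns a Boolean circuit into a 3CNF formula $\psi$, over the inputs of the circuit and auxiliary variables, such that:*

- *every accepted input extends to a model of $\psi$;*
- *if an input has relative distance at least $\delta$ from all accepted inputs, then each of its extensions falsifies at least a $\beta$ fraction of the clauses.*

We may assume that each clause of $\psi$ has three distinct variables, at most one of which is an input. To obtain this, replace each clause $l_1\vee l_2\vee l_3$ by $y_1\vee y_2\vee y_3$ together with $\neg y_u\vee l_u\vee y_0$ and $\neg y_u\vee l_u\vee\neg y_0$ for $u\in[3]$, where $y_0,\dots,y_3$ are fresh. This divides $\beta$ by seven.

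**Fact 2.7** (Parallel repetition [Raz98, Hol09]). *For all $\gamma>0$ and $s$ there is $\theta<1$ with the following property. If $P$ is a game, $|\mathbb D_T|\le s$ and $\mathit{val}(P,T)\le1-\gamma$, then $\mathit{val}(P^{\boxtimes t},T^{\boxtimes t})\le\theta^t$ for all $t\ge1$.*

This is the usual theorem, applied to two provers who receive the two arguments of a random atom of $P$.

## 3. Framework Overview

We recall what is needed from [AMR24, ACMR25]. All units in this paper are unary.

### 3.1. Units, Characterizations and Essential Expansions

A *selective knowledge base* (SKB) is a pair $\mathcal S=(K,\varsigma)$, where $K$ consists of a dataset and an ontology. The *selector* $\varsigma$ assigns to each tuple $\tau$ a *summary* $\varsigma(\tau)$. This is a dataset that mentions the constants of $\tau$, and it consists of atoms entailed by $K$ and of the atoms $\top(c)$ for its constants $c$. A *unit* $\mathbf U$ is a finite nonempty set of tuples $\langle c\rangle$.

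A *formula* has the form $x\leftarrow\alpha_1,\dots,\alpha_k$. Its atoms may contain constants and variables, and they must form a connected structure containing the free variable $x$. The tuple $\tau=\langle c\rangle$ is an *instance* of the formula if some map that fixes constants and sends $x$ to $c$ takes all its atoms into $\varsigma(\tau)$.

A formula *explains* $\mathbf U$ if all tuples of $\mathbf U$ are instances of it. An explanation is a *characterization* if every explanation maps into it by a homomorphism that fixes constants and preserves the free variable. Every unit has a *canonical characterization* $\mathit{can}(\mathbf U,\mathcal S)$, built from the direct product of its summaries.

The *core characterization* $\mathit{core}(\mathbf U,\mathcal S)$ is a minimal subformula into which a characterization maps. It is unique up to isomorphism. Its instances form the *essential expansion* $\mathit{ess}(\mathbf U,\mathcal S)$.

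Our constructions use only the classical case of these notions. Suppose that $\mathbf U=\{\langle c_1\rangle,\dots,\langle c_m\rangle\}$ with $m\ge2$, that the summaries have pairwise disjoint domains, and that their direct product $\Pi$ is connected. Read the elements of $\Pi$ as variables, with the *root* $(c_1,\dots,c_m)$ as the free one.

The projections show that $\Pi$ explains $\mathbf U$. No explanation contains a constant, since that constant would occur in every summary. Hence the maps from an explanation to the summaries combine into a map to $\Pi$. So $\Pi$ is a characterization, and it is the canonical one.

### 3.2. Reasoning Tasks and Computational Assumptions

The task ESS asks whether $\tau\in\mathit{ess}(\mathbf U,\mathcal S)$. The navigation tasks receive two distinct tuples $\tau_1,\tau_2\notin\mathbf U$. By [ACMR25, Section 4.2], they are determined by the two tests

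$$
\tau_1\in\mathit{ess}(\mathbf U\cup\{\tau_2\},\mathcal S)
\qquad\text{and}\qquad
\tau_2\in\mathit{ess}(\mathbf U\cup\{\tau_1\},\mathcal S).
$$

Namely, SIM holds when both succeed, PREC when only the first succeeds, and INC when both fail.

The *broad* assumption bounds the arity of predicates by a constant $\omega$, and requires summaries and entailed atoms to be computable in polynomial time. The *medium* assumption also bounds $|\mathbf U|$. The *handy* assumption further limits summaries to $O((\log n)^{1/(m+1)})$ constants, where $n$ counts the constants in the entailed atoms and $m$ is the size of the unit being characterized.

## 4. Navigating Taxonomic Expansions Approximately

**Definition 4.1.** Let $\varphi=\mathit{core}(\mathbf U,\mathcal S)$ and $\tau=\langle c\rangle$. Then $\mathit{score}(\tau,\mathbf U)$ is the largest fraction of the atoms of $\varphi$ taken into $\varsigma(\tau)$ by a map that fixes constants and sends the free variable to $c$.

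The score is $1$ exactly when $\tau\in\mathit{ess}(\mathbf U,\mathcal S)$. Using the core ensures that redundant atoms do not affect it.

**Definition 4.2.** The *gap tasks* are the following promise problems.

- GAP-PHP$_\varepsilon(T)$, for a binary dataset $T$. The input is a list of datasets over the predicates of $T$, with nonempty product $P$. Decide whether $\mathit{val}(P,T)=1$, given that otherwise $\mathit{val}(P,T)\le\varepsilon$.
- GAP-ESS$_\varepsilon$ is ESS under the promise that $\mathit{score}(\tau,\mathbf U)$ is $1$ or at most $\varepsilon$.
- GAP-SIM$_\varepsilon$, GAP-PREC$_\varepsilon$ and GAP-INC$_\varepsilon$ are the navigation tasks under the same promise on both $\mathit{score}(\tau_1,\mathbf U\cup\{\tau_2\})$ and $\mathit{score}(\tau_2,\mathbf U\cup\{\tau_1\})$.

Lower bounds for the last four tasks carry over to every similarity measure that equals $1$ on the essential expansion and never exceeds the score. One example is the infimum, over all explanations of $\mathbf U$, of the fraction of atoms that $\tau$ can satisfy.

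## 5. Overview of the Computational Results

### 5.1. Organization of the results

Table 1 gives the complexity of the gap tasks on knowledge bases. Its memberships are inherited from [ACMR25]. Its hardness results are proved in Section 7, from the theorem on products in Section 6.

| Problem | Broad | Medium | Handy |
|---|---|---|---|
| GAP-ESS$_\varepsilon$ | $\mathsf{NEXP}$-complete | $\mathsf{NP}$-complete | in $\mathsf P$ |
| GAP-PREC$_\varepsilon$ | $\mathsf{DEXP}$-complete | $\mathsf{DP}$-complete | in $\mathsf P$ |
| GAP-SIM$_\varepsilon$ | $\mathsf{NEXP}$-complete | $\mathsf{NP}$-complete | in $\mathsf P$ |
| GAP-INC$_\varepsilon$ | $\mathsf{coNEXP}$-complete | $\mathsf{coNP}$-complete | in $\mathsf P$ |

*Table 1. Complexity of the gap tasks for unary units and any fixed $\varepsilon$.*

### 5.2. Upper bounds

The promise does help when $\varepsilon$ is very small compared with the target.

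**Proposition 5.1.** *The following hold.*

1. *If $T$ has $s$ constants and $k$ predicates, and $\varepsilon<\max\{s^{-2},1/(4k)\}$, then GAP-PHP$_\varepsilon(T)$ is in $\mathsf P$.*
2. *In the broad case, score $1$ can be distinguished from scores below $|\mathbb D_{\varsigma(\tau)}|^{-\omega}$ in polynomial space.*

*Proof.* (1) Reject if some predicate $p$ has a loop $p(u,u)$ in every factor and none in $T$. Otherwise each atom of $P$, taken alone, maps to $T$. A random map then shows that $\mathit{val}(P,T)\ge s^{-2}$.

Now let $p$ be the most frequent predicate of $P$. If $T$ has a $p$-loop, a constant map preserves all $p$-atoms. If not, $P$ has no $p$-loop, and a random map into the two arguments of a $p$-atom of $T$ preserves a quarter of the $p$-atoms in expectation. Hence $\mathit{val}(P,T)\ge1/(4k)$. By the promise, we may accept.

(2) The atoms of $\mathit{can}(\mathbf U,\mathcal S)$ can be enumerated in polynomial space [ACMR25, Section 6.1]. If $\tau$ cannot satisfy one of them taken alone, the score is below $1$. Otherwise, send the bound variables to random constants of $\varsigma(\tau)$. Each atom is then satisfied with probability at least $|\mathbb D_{\varsigma(\tau)}|^{-\omega}$. This applies in particular to the core, which is a subformula. ∎

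As $\mathsf P\ne\mathsf{NEXP}$, a target that makes GAP-PHP$_\varepsilon$ hard for $\mathsf{NEXP}$ needs at least $\varepsilon^{-1/2}$ constants and $1/(4\varepsilon)$ predicates.

### 5.3. Lower bounds: strategies and techniques

A product can be read as a probabilistic verifier. It picks a predicate, draws an atom independently in each factor, and checks a map to $T$ on the resulting atom. The standard algebraic verifiers fail to have this form for three reasons.

*Shared coins.* A low-degree test reads a point $w+tw'$, and all coordinates must use the same random scalar $t$. Over a fixed schema, the factors share only a constant amount of randomness. We store polynomials on parametrized subspaces and compare them under six fixed changes of parameters. Property (T) turns these six comparisons into consistency for every $t$ (Lemma 6.2).

*Access to the coins.* An algebraic verifier evaluates polynomials at its random point, whereas $T$ sees only the answers. We ask the proof to contain the identity function, and we certify that function with three tests that act coordinate by coordinate (Proposition 6.3).

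*Long answers.* Once the decision circuit no longer depends on the coins, one assignment tester serves all their values. That tester becomes a single additional factor (Lemma 6.4).

Parallel repetition then widens the gap. It concatenates lists of factors, so a logarithmic number of repetitions still costs polynomial time.

To pass to knowledge bases we must also control the core, since folding a formula can change the fraction of satisfied atoms. Lemma 7.1 does this for both navigation tests at once.

### 5.4. Positioning within the literature

The exact lower bounds of [Wil10, CD15] rest on tiling problems and assert no gap. Barceló and Romero [BR17] relax the product test and restrict the query language. Petrova et al. [PKGH19] compute approximations of most specific similarity queries. Corollary 7.3 limits the worst-case guarantee, in terms of the score, of any explanation computed in polynomial time.

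The closest work on proof systems is that of Bhangale, Harsha, Paradise and Tal [BHPT20], who introduced rectangular PCPs and randomness-oblivious predicates. Their almost-rectangular instances with $M$ constraints are unions of $M^{\delta}$ products, for a small constant $\delta$, and each product has two factors of exponential size. We need polynomially many factors of polynomial size, and only a constant number of products, one for each predicate. On the other hand, they obtain nearly linear proof length, which we do not attempt. Other structured query patterns appear in [BV14, DM11].

Several ingredients are borrowed. The certificate that a polynomial vanishes on a cube is that of Ben-Sasson and Sudan [BS08], and vector-valued low-degree tests are used in [GLR+24]. Testing many equalities along an expander goes back to [PY91], and obtaining expansion from property (T) goes back to [Mar73]. The composition step follows [BGH+06, DR06]. Replacing atoms by paths is a standard device [FV98]. Cycles of distinct prime lengths are used in [ACMR25] to produce large cores.

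## 6. Approximating Homomorphisms from Direct Products

### 6.1. Blockwise Verifiers

Call a map between finite sets *balanced* if all points of its codomain have equally many preimages.

**Definition 6.1.** A *blockwise verifier* with $q$ queries consists of:

- finite nonempty sets $\Omega$ and $X$, and integers $m$ and $\ell$;
- balanced maps $g_{j,i}:\Omega\to X$, for $j\in[q]$ and $i\in[m]$, given by their tables;
- a Boolean circuit $C$ with $q\ell$ inputs.

A *proof* is a function $\pi:X^m\to\{0,1\}^\ell$. The verifier draws $\xi\in\Omega^m$ and computes the addresses $g_j(\xi)=(g_{j,1}(\xi_1),\dots,g_{j,m}(\xi_m))$. It accepts if $C$ accepts $\pi(g_1(\xi)),\dots,\pi(g_q(\xi))$. The circuit does not receive $\xi$.

We first give a low-degree test that fits this definition. Let $\mathbb F$ be a prime field with $|\mathbb F|>c_0d^3$, and let $W=\mathbb F^N$. Let $\mathcal P$ be the set of $K$-tuples of polynomials of degree at most $d$ in the variables $\mathbf t=(t_1,t_2,t_3)$.

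We regard $\mathbf t$ as a row and $z=(z_1,z_2,z_3)\in W^3$ as a column. A matrix $G\in\mathrm{SL}_3(\mathbb Z)$ sends $z$ to $Gz$, and sends $\lambda\in\mathcal P$ to $\lambda^G(\mathbf t)=\lambda(\mathbf tG)$. For $f:W\to\mathbb F^K$ and $\Lambda:W^3\to\mathcal P$, consider the seven conditions

$$
\Lambda(z)(1,0,0)=f(z_1),\qquad \Lambda(Gz)=\Lambda(z)^G\quad(G\in\mathcal E).\tag{1}
$$

If $f$ is a tuple of polynomials of degree at most $d$, they all hold for $\Lambda(z)(\mathbf t)=f(\mathbf tz)$.

**Lemma 6.2.** *Suppose that each condition in (1) fails for at most a $\gamma$ fraction of $z\in W^3$. Put $\eta=(1+4/\kappa^2)\gamma$, and assume $\eta<\min\{\eta_0,1/24\}$. Then $f$ is $8\eta$-close to a $K$-tuple of polynomials of degree at most $d$.*

*Proof.* We proceed in three steps.

**(i)** *From generators to all matrices.* Since $(\lambda^G)^H=\lambda^{HG}$, the rule $G\cdot(z,\lambda)=(Gz,\lambda^G)$ defines an action of $\mathrm{SL}_3(\mathbb Z)$ on the finite set $W^3\times\mathcal P$. Consider the associated permutation representation. Let $\chi$ be the indicator function of the graph of $\Lambda$, scaled to have norm one. For every $G$,

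$$
\|G\chi-\chi\|^2=2\Pr_z[\Lambda(Gz)\ne\Lambda(z)^G].
$$

Write $\chi=\chi_0+\chi_1$, with $\chi_0$ invariant and $\chi_1$ orthogonal to the invariant vectors. Fact 2.5 gives $\kappa^2\|\chi_1\|^2\le2\gamma$. Moreover, $\|G\chi-\chi\|\le2\|\chi_1\|$. Therefore

$$
\Pr_z[\Lambda(Gz)\ne\Lambda(z)^G]\le4\gamma/\kappa^2\qquad\text{for every }G\in\mathrm{SL}_3(\mathbb Z).
$$

**(ii)** *Lines.* Fix $t\in\mathbb F$, represented by an integer. Let $G_t$ be the identity matrix with entry $(1,2)$ changed to $t$. The triple $G_tz$ is uniform, and its first component is $z_1+tz_2$. So, with probability at least $1-\eta$,

$$
\Lambda(z)(1,t,0)=\Lambda(z)^{G_t}(1,0,0)=\Lambda(G_tz)(1,0,0)=f(z_1+tz_2).
$$

By averaging, fix $z_3$ so that the two ends of this chain agree with probability at least $1-\eta$, over $z_1$, $z_2$ and $t\ne0$. For each $c\in\mathbb F^K$, apply Fact 2.4 to the scalar function $c\cdot f$ and the univariate polynomials $c\cdot\Lambda(z)(1,t,0)$. We obtain a polynomial $F_c$ of degree at most $d$ that is $4\eta$-close to $c\cdot f$.

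**(iii)** *All components at once.* The polynomial $F_{c+c'}-F_c-F_{c'}$ vanishes on at least a $1-12\eta>1/2$ fraction of $W$, so it is zero. As $\mathbb F$ is a prime field, $c\mapsto F_c$ is linear. Thus $F_c=c\cdot F$ for a single $K$-tuple $F$ of polynomials of degree at most $d$.

Whenever $f(w)\ne F(w)$, at least half of the vectors $c$ satisfy $c\cdot f(w)\ne c\cdot F(w)$. Averaging over $c$ gives $\Pr_w[f(w)\ne F(w)]\le8\eta$. ∎

**Proposition 6.3.** *There are a constant $\gamma>0$ and a polynomial-time algorithm that turns an instance $B$ of ORACLE-3SAT into a blockwise verifier with $15$ queries, such that:*

- *if $B$ is positive, some proof is always accepted;*
- *if $B$ is negative, every proof is rejected with probability greater than $\gamma$.*

*Proof.* **(i)** *Arithmetization.* Write $B$ with $\neg$ and $\wedge$. By adding unused variables, assume that $r=s=n\ge2$ and that $B$ has at most $n$ occurrences of variables. In $\neg B$, replace $\neg a$ by $1-a$ and $a\wedge b$ by $ab$. This gives an arithmetic formula $\Phi$ of degree at most $n$, which vanishes at a Boolean point exactly when $B$ holds there.

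Let $d=n^2$ and $K=8n+1$. Choose a prime field with $c_0d^3<|\mathbb F|\le\mathrm{poly}(n)$, and let $W=(\mathbb F^n)^4$. We write a point of $W$ as $w=(w_0,w_1,w_2,w_3)$, and its scalar coordinates as $w[1],\dots,w[4n]$. For $v\in(\mathbb F^n)^3$, each $(w_j,v)$ is again a point of $W$.

For $f=(f_0,\dots,f_{8n}):W\to\mathbb F^K$, consider the equations

$$
\Phi\big(w,f_0(w_1,v),f_0(w_2,v),f_0(w_3,v)\big)=\sum_{k=1}^{4n}(w[k]^2-w[k])\,f_k(w),\tag{2}
$$

$$
f_0(w)^2-f_0(w)=\sum_{k=1}^{4n}(w[k]^2-w[k])\,f_{4n+k}(w).\tag{3}
$$

Suppose that $B$ has a solution $A$. Let $f_0(w)$ be the multilinear extension of $A$, evaluated at $w_0$. Both left-hand sides are then polynomials in $w$ alone, of degree at most $d$, that vanish on $\{0,1\}^{4n}$. Divide them by the polynomials $w[k]^2-w[k]$. The remainders are multilinear and vanish on the cube, so they are zero. The quotients give $f_1,\dots,f_{8n}$, of degree at most $d$, for which (2) and (3) hold everywhere.

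Conversely, suppose that (2) and (3) hold everywhere. By (3), $A(x)=f_0(x,0)$ is Boolean on $\{0,1\}^n$. By (2) with $v=0$, it is a solution of $B$.

**(ii)** *The verifier.* The addresses are the elements of $W^3$. Each address holds a triple in $W\times\mathbb F^K\times\mathcal P$, written with $\ell=\mathrm{poly}(n)$ bits. Field elements are read modulo $|\mathbb F|$, so every string denotes a triple.

The verifier draws $z\in W^3$, $v\in(\mathbb F^n)^3$ and $y\in W^2$, and sets $w=z_1$. For $u\in W$, let $I(u)$ and $f(u)$ be the first two entries at the address $(u,y)$. For $z'\in W^3$, let $\Lambda(z')$ be the third entry at the address $z'$.

Let $\mathbf 1\in W$ be the all-ones vector and let $\Delta=\mathrm{diag}(1,2,\dots,4n)$. The diagonal entries of $\Delta$ are distinct and nonzero in $\mathbb F$. The verifier accepts if all of the following hold:

- (a) $I(w)+I(z_2)=I(w+z_2)$, $\ I(\Delta w)=\Delta I(w)$, and $I(w+\mathbf 1)=I(w)+\mathbf 1$;
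- (b) the seven conditions (1);
- (c) equations (2) and (3), with $I(w)$ in place of $w$ wherever $w$ occurs outside an argument of $f$.

It reads the seven addresses $z$ and $Gz$, for $G\in\mathcal E$. It also reads the eight addresses $(u,y)$ with $u$ among

$$
w,\quad z_2,\quad w+z_2,\quad \Delta w,\quad w+\mathbf 1,\quad (w_1,v),\quad (w_2,v),\quad (w_3,v).
$$

The checks involve only the fifteen answers, so one circuit of polynomial size performs them.

The coins consist of $23$ vectors of $\mathbb F^n$, and an address consists of $12$. Let the $i$-th block collect the $i$-th entries of these vectors. Then $m=n$, $\Omega=\mathbb F^{23}$ and $X=\mathbb F^{12}$. The $i$-th block of each address is a surjective affine function of the $i$-th block of the coins. These functions are balanced and have tables of polynomial size, so the verifier is blockwise.

**(iii)** *Completeness.* Take $f$ as in (i), and store the triple $(z_1,f(z_1),f(\mathbf tz))$ at each address $z$. All checks succeed.

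**(iv)** *Soundness.* Choose $\gamma$ so that $\eta=(1+4/\kappa^2)\gamma<\min\{\eta_0,1/70\}$. Suppose that some proof is rejected with probability at most $\gamma$. Fix a value of $y$ for which this remains true. Then $I$, $f$ and $\Lambda$ are fixed functions.

By Fact 2.3, $I$ is $2\gamma$-close to an additive map $M$, which is linear because $\mathbb F$ is a prime field. The second check in (a) gives $M\Delta w=\Delta Mw$ with probability at least $1-5\gamma>1/2$. Hence $M\Delta=\Delta M$, and so $M$ is diagonal. The third check gives $M(w+\mathbf 1)=Mw+\mathbf 1$ with positive probability, that is, $M\mathbf 1=\mathbf 1$. Thus $M$ is the identity, and $I(w)=w$ with probability at least $1-2\gamma$.

By (c), $f$ satisfies the original equations (2) and (3) with probability at least $1-3\gamma$. By (b) and Lemma 6.2, $f$ is $8\eta$-close to a tuple $F$ of polynomials of degree at most $d$. The equations evaluate $f$ at four points, each uniform in $W$. So $F$ satisfies them with probability at least $1-3\gamma-32\eta>1/2$.

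With $F$ in place of $f$, both sides of each equation have degree at most $nd\le|\mathbb F|/2$ in $(w,v)$. Both equations therefore hold everywhere, and $B$ is positive by (i). ∎

### 6.2. A Constant Gap

We now define a target that does not depend on the input. The dataset $T_0$ has nine constants: the seven nonzero triples $e\in\{0,1\}^3$ and the two bits. It has $96$ predicates $\mathsf r_{j,u,\nu}$, for $0\le j\le15$, $u\in[3]$ and $\nu\in\{0,1\}$. Its atoms are

$$
\mathsf r_{j,u,\nu}(e,\ e_u\oplus\nu)\qquad\text{for all }j,u,\nu\text{ and all nonzero triples }e.
$$

A triple stands for the truth values of the three literals of a satisfied clause.

**Lemma 6.4.** *There are a constant $\gamma_0>0$ and a polynomial-time algorithm that turns an instance $B$ of ORACLE-3SAT into datasets $A_0,\dots,A_m$ over the predicates of $T_0$, whose product $P$ is a game. If $B$ is positive, then $\mathit{val}(P,T_0)=1$. Otherwise $\mathit{val}(P,T_0)\le1-\gamma_0$.*

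*Proof.* Take the verifier of Proposition 6.3, with circuit $C$. Let $E:\{0,1\}^\ell\to\{0,1\}^{\ell'}$ be a linear code of relative distance at least $1/4$ that is constructible in polynomial time. A Reed–Solomon code concatenated with the Hadamard code will do.

Let $C'$ be a circuit of polynomial size that accepts exactly the strings $E(a_1),\dots,E(a_{15})$ such that $C$ accepts $a_1,\dots,a_{15}$. Apply Fact 2.6 to $C'$ with $\delta=1/120$, obtaining $\psi$ and $\beta$.

*The factors.* The dataset $A_0$ has one atom for each clause $c$ of $\psi$ and each position $u\in[3]$. Let $\nu=1$ if the literal at that position is negative, and $\nu=0$ otherwise. The atom is:

- $\mathsf r_{0,u,\nu}(c,y)$, if the variable of the literal is an auxiliary variable $y$;
- $\mathsf r_{j,u,\nu}(c,b)$, if the variable is the $b$-th bit of the $j$-th input word of $C'$.

Clauses, auxiliary variables and bit positions are distinct constants. For $i\in[m]$, the dataset $A_i$ consists of the atoms

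$$
\mathsf r_{0,u,\nu}(\xi,\xi)\quad\text{and}\quad\mathsf r_{j,u,\nu}(\xi,g_{j,i}(\xi))
\qquad(\xi\in\Omega,\ j\in[15],\ u\in[3],\ \nu\in\{0,1\}).
$$

By our assumption on the clauses, $A_0$ is a game, and hence so is $P$. The product has exactly one atom for each triple $(c,u,\xi)$ with $\xi\in\Omega^m$. Its first argument is $(c,\xi)$. Its second argument is $(y,\xi)$ or $(b,g_j(\xi))$, according to the two cases above.

*Completeness.* Let $\pi$ be a proof that is always accepted. Send $(b,x)$ to the $b$-th bit of $E(\pi(x))$. For each $\xi$, extend the fifteen encoded answers to a model of $\psi$. Send $(y,\xi)$ to the value of $y$ in this model, and $(c,\xi)$ to the values of the literals of $c$. This is a homomorphism to $T_0$.

*Soundness.* Let $B$ be negative and let $h:\mathbb D_P\to\mathbb D_{T_0}$. Interpret $h(b,x)$ and $h(y,\xi)$ as bits, using $0$ when the value is undefined or is not a bit. Each address $x$ now carries a word of length $\ell'$. Let $\pi(x)$ be the message of a nearest codeword.

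Consider coins $\xi$ on which the verifier rejects $\pi$. The fifteen words that it addresses form a string at relative distance at least $1/120$ from every string accepted by $C'$. Otherwise each word would be at distance less than $1/8$ from the corresponding codeword of an accepted string. That codeword would be its nearest one, and the verifier would accept.

These words and the bits $h(y,\xi)$ therefore falsify at least a $\beta$ fraction of the clauses. For a falsified clause $c$, the three atoms leaving $(c,\xi)$ cannot all be preserved, because $T_0$ lacks the zero triple. So $h$ violates at least a $\gamma_0=\beta\gamma/3$ fraction of the atoms. ∎

### 6.3. Arbitrary Gaps (GAP-PHP problem)

**Theorem 6.5.** *There is a constant $c$ such that, for every $\varepsilon$, there is a binary dataset $T_\varepsilon$, with at most $\varepsilon^{-c}$ constants and at most $\varepsilon^{-c}$ predicates, for which GAP-PHP$_\varepsilon(T_\varepsilon)$ is $\mathsf{NEXP}$-complete. Moreover:*

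1. *$T_\varepsilon$ is computable in time polynomial in $1/\varepsilon$. The reduction from any language in $\mathsf{NEXP}$ runs in time polynomial in its input and in $1/\varepsilon$, and its products are bipartite.*
2. *For fixed $\varepsilon$, the problem is $\mathsf{NP}$-hard on lists consisting of one bipartite dataset.*

*Proof.* For membership, build the product and guess a homomorphism.

For hardness, reduce to ORACLE-3SAT and apply Lemma 6.4, obtaining $P$. Let $\theta$ be given by Fact 2.7 for $\gamma_0$ and $s=9$. Let $t$ be least with $\theta^t\le\varepsilon$, and put $T_\varepsilon=T_0^{\boxtimes t}$. Since $t=O(\log(1/\varepsilon))$, the bounds $9^t$ and $96^t$ on its constants and predicates are polynomial in $1/\varepsilon$.

The dataset $P^{\boxtimes t}$ is nonempty and bipartite. Its value with respect to $T_\varepsilon$ is $1$ on positive inputs and at most $\varepsilon$ on negative ones. By Lemma 2.1(1), it is the direct product of $t(m+1)$ factors. Each factor arises from some $A_i$ by replacing every atom with $96^{t-1}$ atoms. The list can thus be written within the stated time.

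Part (2) is the usual hardness of label cover. The PCP theorem gives a 3CNF formula, with three distinct variables per clause, that is either satisfiable or has a constant fraction of its clauses falsified by every assignment. Form $A_0$ as in Lemma 6.4, treating all variables as auxiliary. We may assume that $\gamma_0$ was chosen small enough to give $\mathit{val}(A_0,T_0)\le1-\gamma_0$ on negative inputs here as well. For fixed $\varepsilon$, the dataset $A_0^{\boxtimes t}$ has polynomial size and can be written out. ∎

### 6.4. Two Predicates

By Proposition 5.1, the schema must grow as $\varepsilon$ tends to zero. For a constant gap it can be very small.

**Theorem 6.6.** *There are a constant $\gamma_2>0$ and a fixed dataset $T'$ over two binary predicates such that the following is $\mathsf{NEXP}$-hard: given a list of datasets over these predicates with nonempty product $P'$, distinguish $\mathit{val}(P',T')=1$ from $\mathit{val}(P',T')\le1-\gamma_2$.*

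*Proof.* Start from $A_0,\dots,A_m$ and $P$ in the proof of Lemma 6.4. Number the predicates $1,\dots,k$, where $k=96$. Fix a balanced map $g:\Omega\to X$, which we also apply blockwise to $\Omega^m$. For $p=\mathsf r_{j,u,\nu}$ and $i\in[m]$, define a relation on $\Omega$ by

$$
H_{p,i}=\begin{cases}\{(\xi,\xi):\xi\in\Omega\}&\text{if }j=0,\\ \{(\xi,\xi'):g_{j,i}(\xi)=g(\xi')\}&\text{if }j\ge1.\end{cases}
$$

As the maps are balanced, $H_{p,i}$ is *regular*: all its in-degrees and out-degrees are equal. Their common value does not depend on $i$.

**(i)** *The factors $A'_1,\dots,A'_m$.* A constant of $A'_i$ consists of $2k+3$ registers with values in $\Omega$, numbered from $0$, and a tag in $[D]$. The two predicates act as follows.

- $\mathsf{step}$ keeps the tag and the registers $0$ and $k+1$. It moves each register $p\in[k]$ along $H_{p,i}$. It *refreshes* the registers $k+2,\dots,2k+2$, that is, it allows them to take any value.
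- $\mathsf{rot}$ moves the content of each register to the next one, cyclically, and refreshes the tag.

The relation $\mathsf{step}$ is regular, and we take $D$ to be its degree. Both predicates are then regular of degree $D$. The factors have polynomial size because $k$ is a constant.

**(ii)** *The factor $A'_0$ and the target.* To each $p\in[k]$ associate the word

$$
\mathbf s_p=\mathsf{rot}^{p}\ \mathsf{step}\ \mathsf{rot}^{2k+3-p}\ \mathsf{step}\ \mathsf{rot}^{k+1}\ \mathsf{step}.
$$

These words are distinct, and all have length $L=3k+7$. Obtain $A'_0$ from $A_0$ by replacing each atom $p(a,a')$ with a fresh directed path from $a$ to $a'$ that spells $\mathbf s_p$.

To obtain $T'$, start from the constants of $T_0$ and do the following for each $p$:

- from each triple $e$, add a fresh path spelling $\mathsf{rot}^p$;
- into each bit $b$, add a fresh path spelling the part of $\mathbf s_p$ after the first $\mathsf{step}$;
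- if $p(e,b)\in T_0$, join the end of the former path to the start of the latter by a $\mathsf{step}$ atom.

Every directed walk of length $L$ in $T'$ runs from a triple to a bit through the paths of a single $p$. Hence a walk spelling $\mathbf s_p$ joins the two arguments of a $p$-atom of $T_0$.

**(iii)** *The effect of a word.* Along a walk in $A'_i$ that spells $\mathbf s_p$, track the content that starts in register $0$. At the first $\mathsf{step}$ it is in register $p$, and it moves along $H_{p,i}$. At the second it is in register $0$, and at the third it is in register $k+1$. So it undergoes no other change.

Every other content is refreshed. Those in registers $k+2,\dots,2k+2$ at the second $\mathsf{step}$ are refreshed then. Those in registers $1,\dots,k+1$ at that moment are refreshed by the third. The tag is refreshed too.

In a random walk the contents evolve independently, and regular relations preserve the uniform distribution. So the final values of the tag and of the untracked contents are uniform. They are independent of each other, of the starting point and of the tracked content.

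**(iv)** *Completeness.* Let $h$ be a homomorphism from $P$ to $T_0$, and let $P'=\bigotimes_{i=0}^mA'_i$. Consider a constant of $P'$ whose first coordinate lies at distance $r$ from $a$ on the path of an atom $p(a,a')$. Let $\xi\in\Omega^m$ be the value, in the $m$ other coordinates, of the register tracked after $r$ letters of $\mathbf s_p$.

If $r\le p$, send the constant to the corresponding point on the $p$-path leaving $h(a,\xi)$. If $r>p$, send it to the corresponding point on the $p$-path entering $h(a',\xi)$ when $a'$ is an auxiliary variable, and entering $h(a',g(\xi))$ when $a'$ is a bit position.

For $r=0$ and $r=L$ the image does not depend on the atom chosen. The first $\mathsf{step}$ of each path is preserved because $h$ is a homomorphism. The other atoms are preserved because they keep the tracked content.

**(v)** *Soundness.* Suppose that a map $h'$ from $P'$ to $T'$ violates a $\zeta$ fraction of the atoms. Choose a random atom $p(a,a')$ of $A_0$. In each $A'_i$ with $i\ge1$, choose independently a random walk that spells $\mathbf s_p$, from a uniform start. Together these choices give a walk in $P'$.

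By regularity, equally many atoms of $P'$ lie above each atom of $A'_0$. Also, each step of the walk is uniform among the atoms above the corresponding atom of $A'_0$. So the walk contains $L\zeta$ violated atoms in expectation. By (ii), with probability at least $1-L\zeta$, the map $h'$ sends its ends to a $p$-atom of $T_0$.

Now lift each constant of $P$, independently, to a random constant of $P'$:

- for $(c,\xi)$, put $\xi$ in register $0$;
- for $(y,\xi)$, put $\xi$ in register $k+1$;
- for $(b,x)$, put a random element of $g^{-1}(x)$ in register $k+1$.

In each case keep the first coordinate, and fill the remaining registers and the tags at random. By (iii), the lifted arguments of a random atom of $P$ are distributed as the ends of the walk above, jointly with $p$. Composing the lift with $h'$ gives $\mathit{val}(P,T_0)\ge1-L\zeta$. On negative inputs, therefore, $\zeta\ge\gamma_0/L$, and we take $\gamma_2=\gamma_0/L$. ∎

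## 7. Classifying the Approximate Navigation Tasks

### 7.1. A Gadget for the Lower Bounds

One construction serves all four tasks. It places two products in the same unit, in such a way that each candidate tuple is sensitive to only one of them.

**Lemma 7.1.** *Let $T$ be a binary dataset. Consider two nonempty lists of datasets over its predicates, with $m$ members in total, whose products $P_1$ and $P_2$ are nonempty and bipartite. In time polynomial in these data and in $1/\varepsilon$, one can build an SKB with empty ontology, a unary unit $\mathbf U$ of $m$ tuples, and distinct tuples $\tau_1,\tau_2\notin\mathbf U$ with the following properties. For $\{i,j\}=\{1,2\}$, and for $\mathbf V$ equal to $\mathbf U$ or to $\mathbf U\cup\{\tau_j\}$:*

1. *if $\mathit{val}(P_i,T)=1$, then $\mathit{score}(\tau_i,\mathbf V)=1$;*
2. *$\mathit{score}(\tau_i,\mathbf V)\le\mathit{val}(P_i,T)+\varepsilon$.*

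*All predicates other than $\top$ are binary. The predicates and the summaries of $\tau_1$ and $\tau_2$ depend only on $T$. The canonical characterization of $\mathbf U$ is a core.*

*Proof.* Let $s=|\mathbb D_T|$, and let $b$ bound the number of constants in a factor. Choose an integer $r\ge4bs^2/\varepsilon$ such that the interval $(rb,2rb]$ contains $m$ primes. By Chebyshev's estimates, a polynomially bounded $r$ will do.

**(i)** *The construction.* In every factor, replace each constant by $r$ copies and each atom by the $r^2$ atoms on those copies. This pairs each $P_i$ with a complete relation. By Lemma 2.1(2), its value is unchanged, and it is still bipartite. We keep the names $P_1$ and $P_2$ for the new products, so that $|P_1|\,|P_2|\ge r^{2m}$.

Replace each factor $A$ of the first list by $A^{(1)}$, and each factor of the second by $A^{(2)}$. Call the results $B_1,\dots,B_m$. By Lemma 2.1(1), their product is $P_1\boxtimes P_2$. We call atoms with a paired predicate *main atoms*.

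Extend each $\mathbb D_{B_k}$ to a set $E_k$, so that the sizes $|E_k|$ are distinct primes in $(rb,2rb]$. Pick $o_k\in E_k\setminus\mathbb D_{B_k}$. Using a new binary predicate $\mathsf{next}$, define:

- $S_k$, for $k\in[m]$, as $B_k$ together with a directed $\mathsf{next}$-cycle through $E_k$ and the $\top$-atoms on $E_k$;
- $R_i$, for $i\in[2]$, as $T^{(i)}$ together with all possible $\mathsf{next}$-atoms and $\top$-atoms on its constants.

Rename constants so that these $m+2$ connected datasets have disjoint domains. The knowledge base is their union, and the selector returns the connected components that meet the given tuple. Let $\mathbf U=\{\langle o_1\rangle,\dots,\langle o_m\rangle\}$, and let $\tau_i=\langle c_i\rangle$ for a fixed constant $c_i$ of $R_i$. By symmetry, it suffices to treat $i=1$ and $j=2$.

**(ii)** *The characterizations.* Let $\Pi=\bigotimes_kS_k$, with root $o=(o_1,\dots,o_m)$. By the Chinese remainder theorem, its $\mathsf{next}$-atoms form a single cycle through its whole domain. So $\Pi$ is connected, and by Section 3.1 it is the canonical characterization of $\mathbf U$. An endomorphism that fixes $o$ must fix the entire cycle. Hence $\Pi$ is a core. Its main atoms are $P_1\boxtimes P_2$.

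Similarly, $Z=\Pi\otimes R_2$ is connected, and with root $(o,c_2)$ it characterizes $\mathbf U\cup\{\tau_2\}$. Neither root occurs in a main atom.

Suppose that $\mathit{val}(P_1,T)=1$. Then the main atoms of $\Pi$ map to $T^{(1)}$. Extend this map arbitrarily, sending $o$ to $c_1$. The result is a homomorphism from $\Pi$ to $R_1$. Composing it with the projection of $Z$ onto $\Pi$ completes the proof of property (1).

**(iii)** *The core of $Z$.* The main atoms of $Z$ are $P_1\boxtimes Q$, where $Q=P_2\otimes T$. Call a map on $Z$ or on $Q$ *vertical* if it changes only the last coordinate, the one that comes from $T$.

Every endomorphism of $Z$ that fixes the root is vertical. Indeed, every element is reached from the root by a directed $\mathsf{next}$-walk, and the length of the walk determines its coordinate in $\Pi$. Conversely, every vertical map on $Z$ preserves the $\mathsf{next}$-atoms and the $\top$-atoms.

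Choose a vertical endomorphism $\rho$ of $Q$ whose image $Q'=\rho(Q)$ has as few atoms as possible. Then every vertical endomorphism of $Q'$ is surjective on atoms, since otherwise its composition with $\rho$ would have a smaller image.

The dataset $Q'$ is bipartite, because $P_2$ is. Each predicate of $P_2$ occurs in $T$, so each atom of $P_2$ has an atom of $Q$ above it, and hence also an atom of $Q'$. Thus $|Q'|\ge|P_2|$.

Apply $\rho$ to the $Q$-component of every element of $Z$ that occurs in a main atom, and fix all other elements. This is a vertical endomorphism $\rho^+$ of $Z$ that fixes the root. Its image $Z'$ is equivalent to $Z$ and has main atoms $P_1\boxtimes Q'$.

Let $Z^*\subseteq Z'$ be a core of $Z'$, and let $e:Z'\to Z^*$ be a homomorphism that fixes the root. The endomorphism $e\circ\rho^+$ of $Z$ fixes the root, so it is vertical. Therefore $e$ is vertical.

Fix an atom of $P_1$. As in Lemma 2.1, the main atoms of $Z'$ built from it form a copy of $Q'$. The map $e$ induces a vertical endomorphism of this copy, which is surjective on atoms. So $Z^*$ contains the entire copy. We conclude that the main atoms of $Z^*$ are exactly $P_1\boxtimes Q'$.

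**(iv)** *Counting.* By Lemma 2.1(2), any map takes at most a $\mathit{val}(P_1,T)$ fraction of the main atoms of $\Pi$ into $R_1$. The same holds for $Z^*$.

Each of the two cores has at least $r^{2m}$ main atoms and at most $2s^2(2rb)^m$ other atoms. The other atoms thus make up a fraction of at most

$$
2s^2(2b/r)^m\le4bs^2/r\le\varepsilon.
$$

This proves property (2). ∎

### 7.2. The Four Tasks (GAP-ESS, GAP-SIM, GAP-PREC and GAP-INC problems)

**Theorem 7.2.** *For every fixed $\varepsilon$, the gap tasks have the complexity shown in Table 1. The lower bounds hold for unary units and an empty ontology, with predicates of arity at most two, and with a schema and candidate summaries that depend only on $\varepsilon$. In the medium case they hold for units of two tuples.*

*In particular, PREC on unary units is $\mathsf{DEXP}$-complete in the broad case and $\mathsf{DP}$-complete in the medium case.*

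*Proof.* Each gap task is a restriction of the exact one, so the upper bounds follow from [ACMR25].

For the broad case, let $L_1,L_2\in\mathsf{NEXP}$ and let $T=T_{\varepsilon/2}$. On input $\iota$, apply Theorem 6.5 to both languages. This gives products $P_1$ and $P_2$ with $\mathit{val}(P_i,T)=1$ if $\iota\in L_i$, and $\mathit{val}(P_i,T)\le\varepsilon/2$ otherwise.

Now apply Lemma 7.1 with $\varepsilon/2$. For $\{i,j\}=\{1,2\}$, both $\mathit{score}(\tau_i,\mathbf U)$ and $\mathit{score}(\tau_i,\mathbf U\cup\{\tau_j\})$ equal $1$ if $\iota\in L_i$, and both are at most $\varepsilon$ otherwise. All promises are therefore met. By Section 3.2:

- ESS holds for $\tau_1$ if, and only if, $\iota\in L_1$;
- SIM holds if, and only if, $\iota\in L_1\cap L_2$;
- PREC holds if, and only if, $\iota\in L_1\setminus L_2$;
- INC holds if, and only if, $\iota\notin L_1\cup L_2$.

The third item gives $\mathsf{DEXP}$-hardness. Taking $L_1=L_2$ gives the other three bounds.

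For the medium case, take $L_1,L_2\in\mathsf{NP}$ and use Theorem 6.5(2). Each list has one member, so $|\mathbf U|=2$. ∎

### 7.3. Scores and Approximate Characterizations

An algorithm *approximates the score within a factor $\alpha$* if its output always lies between $\mathit{score}/\alpha$ and $\alpha\cdot\mathit{score}$.

**Corollary 7.3.** *The following hold in the broad case, already for unary units, an empty ontology and predicates of arity at most two.*

1. *There is a constant $\delta>0$ such that, when the schema is part of the input, no polynomial-time algorithm approximates the score within a factor $N^\delta$ on inputs of size $N$.*
2. *For no fixed $\varepsilon$ is there a polynomial-time algorithm that, given $\mathcal S$ and $\mathbf U$, returns an explanation of $\mathbf U$ all of whose instances $\tau$ satisfy $\mathit{score}(\tau,\mathbf U)>\varepsilon$.*

*Proof.* (1) Fix an $\mathsf{NEXP}$-complete language. On inputs of length $n\ge2$, run the reduction of Theorem 7.2 with $\varepsilon=1/n$. By Theorem 6.5(1) and Lemma 7.1, it takes polynomial time, so its output has size $N\le n^a$ for a constant $a$. Take $\delta=1/(3a)$. The estimate is then at least $n^{-1/3}$ on positive inputs, and at most $n^{-2/3}$ on negative ones. This would give $\mathsf P=\mathsf{NEXP}$.

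(2) Let $\varphi$ be the explanation returned. A tuple of score $1$ is an instance of every explanation, and hence of $\varphi$. By hypothesis, a tuple of score at most $\varepsilon$ is not an instance of $\varphi$. Since $\varphi$ has polynomial size, being an instance of it can be checked in $\mathsf{NP}$. Theorem 7.2 would then give $\mathsf{NP}=\mathsf{NEXP}$. ∎

On these inputs the canonical and the core characterizations of $\mathbf U$ coincide. The corollary is therefore unaffected if the score is defined from the canonical one.

## 8. Conclusions and Future Work

The product homomorphism problem remains $\mathsf{NEXP}$-complete under any constant gap, with a fixed target over a fixed binary schema that depend only on the gap. As a result, the navigation tasks do not become easier when near misses are excluded. In the broad case, a polynomial-time method with a worst-case guarantee in terms of the score has to restrict its inputs further.

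Three questions remain. First, we have not determined the best exponent in Theorem 6.5. The target needs at least $\varepsilon^{-1/2}$ constants, and our upper bound is a much larger power of $1/\varepsilon$. Second, exact hardness needs only one binary predicate [CD15], whereas Theorem 6.6 uses two. We do not know whether a constant gap is $\mathsf{NEXP}$-hard for products of directed graphs. Third, our bounds cover the score and the measures below it described in Section 4. It would be useful to know which other measures of similarity admit efficient algorithms with meaningful guarantees.
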